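# Spectral Ensemble Clustering with Sparse Random Projection of Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral ensemble clustering merges $g$ basic partitions into $k$ clusters by weighted $k$-means. Liu, Ye, Wei, and Hu accelerated it by sparse random projection and gave the approximation factor $1+(1+\varepsilon)\gamma$ for a $\gamma$-approximate solver. For general data, the factor $(1+\varepsilon)\gamma$ is now known with $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions, and Gaussian projection needs $\Omega(\varepsilon^{-2}\log k)$. We show that ensembles allow fewer dimensions and sparser matrices. Let $\tau$ be the effective number of clusters in a basic partition, and let $M=\max\{1,\tau/k\}$. Then $O(M^{-1}\varepsilon^{-2}\log k)$ dimensions give the factor $(1+\varepsilon)\gamma$, and $O(M\varepsilon^{-2}\log k)$ dimensions preserve every normalized cut within $\varepsilon k$. Both orders are optimal for projections with independent, identically distributed isotropic rows. The number of nonzero entries needed per row decreases as the ensemble grows, down to a single entry.

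## 1. Introduction

Different runs of a clustering method often disagree, and ensemble clustering combines them into one partition. A standard approach counts how often each pair of points is grouped together and then cuts the resulting coassociation graph [1]. H. Liu et al. [2] showed that minimizing the normalized cut of this graph is a weighted $k$-means problem on a rescaled binary matrix. The matrix has a column for every basic cluster, so large or fine ensembles produce high dimensional data.

Liu, Ye, Wei, and Hu [3] reduce this dimension with the sparse projection of Kane and Nelson [4]. For $n$ points, their matrix has $\Theta(\varepsilon^{-2}\log n)$ columns and $\Theta(\varepsilon^{-1}\log n)$ nonzero entries per row. Their main result [3, Theorem 7], which follows the analysis of [5], states that a $\gamma$-approximation after projection is a $(1+(1+\varepsilon)\gamma)$-approximation before it.

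Stronger results are known for general $k$-means, and those independent of $n$ extend to weights by repeating points. Cohen et al. [6] obtained the factor $(1+\varepsilon)\gamma$ with $O(k/\varepsilon^2)$ dimensions, or with $O(k^2/\varepsilon^2)$ dimensions and one nonzero entry per row. Logarithmic dependence on $k$ was reached by Becchetti et al. [7] and by Makarychev, Makarychev, and Razenshteyn [8]. The latter work is the closest to ours. It gives $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions for maps with sub-Gaussian tails, and it shows that Gaussian projection needs $\Omega(\varepsilon^{-2}\log k)$. An incomparable estimate follows from the stable rank theorem of Cohen, Nelson, and Woodruff [9].

Sparsity also faces a barrier on general data. Preserving all costs on $k+1$ points means preserving their distances. At dimension $O(\varepsilon^{-2}\log k)\ll k$, this requires $\Omega(\varepsilon^{-1}\log k/\log(1/\varepsilon))$ nonzero entries in some row [10]. Fewer suffice for a single vector with small coordinates [11, 12]. The general theory for sets of vectors [13] loses logarithmic factors in the ambient dimension.

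**Our Contribution.** We keep the algorithm of [3] and use the structure of ensembles to pass both barriers. The parameters $\tau$, $M$, and $D$ are defined in Section 2.2. For constant failure probability, the results are as follows.

(i) The factor $(1+\varepsilon)\gamma$ holds with $O(M^{-1}\varepsilon^{-2}\log k)$ dimensions (Theorem 9). The number of nonzero entries per row is
$$O\big(1+\varepsilon^{-1}\min\{\log k,\ D^{-1}\log^2k\,\log^2(e/\varepsilon)\}\big).$$
Here $D$ measures the disagreement in the ensemble, and $D\ge g/2$ whenever $\tau\ge2k$.

(ii) All normalized cuts are preserved within $\varepsilon k$ by $O(M\varepsilon^{-2}\log k)$ dimensions (Theorem 10). For every ensemble, the projection time is linear in the input size plus nearly linear in the output size.

(iii) Both dimensions are optimal up to constants for large $k$ and all projections with i.i.d. isotropic rows (Theorem 12). The sparsity in (ii) is optimal for the Kane–Nelson matrix up to logarithmic factors, when the dimension is at most $k/4$ (Proposition 13).

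Table 1 compares the dimensions. When $\tau=O(k)$, our dimension differs from that of [8] only by the $\log(1/\varepsilon)$ term, and the gain lies in the sparsity.

**Table 1:** Orders of the target dimension for ensembles with $\tau\ge k$. The first two rows specialize the cited results to ensembles.

| | Factor $(1+\varepsilon)\gamma$ | Normalized cuts within $\varepsilon k$ |
|---|---|---|
| From [6, 9] | $k/(M\varepsilon^2)$ | $Mk/\varepsilon^2$ |
| From [8] | $\log(k/\varepsilon)/\varepsilon^2$ | $M^2\log(kM/\varepsilon)/\varepsilon^2$ |
| This paper | $\log k/(M\varepsilon^2)$ | $M\log k/\varepsilon^2$ |

Section 2 collects the background. Section 3 proves a uniform estimate for projected cluster means, and Section 4 applies it to ensembles. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Preliminaries

This section fixes the notation and recalls the tools. Vectors are rows, $|x|$ is the Euclidean norm, and $|x|_\infty$ is the maximum norm. For a random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The symbol $\lesssim$ hides an absolute constant, and $C$ is a sufficiently large absolute constant that may differ between statements.

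### 2.1. Weighted $k$-Means Clustering

Let $x_1,\dots,x_n\in\mathbb R^d$ have weights $w_i>0$, and put $w(S)=\sum_{i\in S}w_i$. Fix $2\le k\le n$. For a partition $P$ into $k$ nonempty clusters, define
$$\tau=\sum_iw_i|x_i|^2,\qquad A(P)=\sum_{S\in P}\frac{|\sum_{i\in S}w_ix_i|^2}{w(S)},\qquad \operatorname{cost}(P)=\tau-A(P).$$
Thus $\operatorname{cost}(P)$ is the weighted sum of squared distances to the weighted centroids, which is the objective in [3]. Its minimum is $\mathrm{OPT}$. A subscript $R$ denotes the same quantities for the points $x_iR$ with unchanged weights.

### 2.2. Spectral Ensemble Clustering

Given $g$ basic partitions, let $B$ be the $n\times d$ incidence matrix between points and basic clusters. Each row $b_i$ has exactly $g$ ones. The coassociation matrix is $K=BB^T$, and the *ensemble data* are
$$w_i=\sum_jK_{ij},\qquad x_i=b_i/w_i.$$
The normalized cut is $\operatorname{Ncut}(P)=\sum_{S\in P}w(S)^{-1}\sum_{i\in S,j\notin S}K_{ij}$, which lies in $[0,k]$. The identity $|\sum_{i\in S}b_i|^2=\sum_{i,j\in S}K_{ij}$ gives the following equivalence.

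**Lemma 1** (see [2]). *For ensemble data, $A(P)=k-\operatorname{Ncut}(P)$. In particular, $\tau-k\le\operatorname{cost}(P)\le\tau$.*

Here $\tau=\sum_ig/w_i$, and $w_i/g$ is the mean size of the basic clusters containing point $i$. If all basic clusters have the same size, $\tau$ is exactly the number of clusters in a basic partition. For ensembles we put
$$M=\max\{1,\tau/k\},\qquad D=g\cdot\mathrm{OPT}/\tau. \tag{1}$$
Lemma 1 gives $g(1-k/\tau)\le D\le g$. With equal weights, $D$ is the mean squared distance from a row of $B$ to its optimal centroid.

### 2.3. Random Projection

As in [3, 4], the matrix $R$ has $d$ rows and $t=av$ columns, divided into $a$ blocks of $v$ columns. In each block, each row has one nonzero entry $\pm a^{-1/2}$. All positions and signs are uniform and independent. Let $R'$ be an independent copy of $R$, and write
$$Q(x,y)=\langle xR,yR\rangle-\langle x,y\rangle.$$

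We use three classical inequalities in moment form, for $q\ge2$.

- *Bernstein* [14]. A sum of independent centered variables, bounded by $b$ and with total variance $\sigma^2$, has $L_q$ norm $\lesssim\sqrt q\,\sigma+qb$.
- *Talagrand*, in the form of [15, Theorem 4]. Let $Y_i$ be independent centered vectors with $|Y_i|\le b$ and $\sum_i\mathbb E\langle u,Y_i\rangle^2\le\sigma^2$ for all unit $u$. Then $\||\sum Y_i|\|_q\lesssim\mathbb E|\sum Y_i|+\sqrt q\,\sigma+qb$.
- *Hanson–Wright* [14]. A quadratic form in independent signs, with matrix $G$ of zero diagonal, has $L_q$ norm $\lesssim\sqrt q\,\|G\|_F+q\|G\|_{\rm op}$.

**Lemma 2.** *For fixed $x,y\in\mathbb R^d$, $V\in\mathbb R^t$, and $q\ge2$:*

1. $\|Q(x,y)\|_q\lesssim(\sqrt{q/t}+q/a)\,|x||y|$.
2. $\|\langle V,xR\rangle\|_q\lesssim\sqrt{q/t}\,|V||x|+qa^{-1/2}|V|_\infty|x|_\infty$.
3. $\||xR|\|_q\lesssim(1+\sqrt{q/t})\,|x|+qa^{-1/2}|x|_\infty$.
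4. $\||xR|_\infty\|_q\lesssim(\sqrt{q/t}+t^{-1/4})\,|x|+(q+\ln t)a^{-1/2}|x|_\infty$.

*Proof.* For part 1 we follow [16]. By polarization and scaling, assume $x=y$ and $|x|=1$. Given the positions, $Q(x,x)$ is a quadratic form in the signs. Its matrix $G$ has one diagonal block for each column of $R$, and
$$\|G\|_{\rm op}\le1/a,\qquad \|G\|_F^2=a^{-2}\sum_{\alpha\ne\beta}x_\alpha^2x_\beta^2n_{\alpha\beta}.$$
Here $n_{\alpha\beta}\sim\mathrm{Bin}(a,1/v)$ counts the positions shared by two rows. Since $\|n_{\alpha\beta}\|_q\lesssim a/v+q$, the $L_q$ norm of $\|G\|_F$ is $\lesssim t^{-1/2}+\sqrt q/a$. Hanson–Wright gives part 1.

The vector $xR$ is a sum of $da$ independent centered vectors. Each has at most one nonzero entry, of size at most $a^{-1/2}|x|_\infty$. Moreover, $\mathbb E\langle V,xR\rangle^2=|V|^2|x|^2/t$ and $\mathbb E|xR|^2=|x|^2$. Parts 2 and 3 follow from Bernstein and Talagrand.

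For part 4, apply part 2 to each coordinate at order $q'=q+\ln t$. Taking the maximum costs a factor $t^{1/q'}\le e$, and $\ln t\le\sqrt t$. □

We also need the standard decoupling argument [14].

**Lemma 3.** *For every seminorm $F$ on $d\times d$ matrices and every $q\ge1$,*
$$\|F(RR^T-I)\|_q\le4\|F(RR'^T)\|_q.$$

*Proof.* Let $U$ be a uniformly random set of rows, and let $R_U$ be $R$ with the other rows set to zero. The rows of $R$ are unit vectors, so $RR^T-I=4\,\mathbb E_U R_UR_{U^c}^T$. For fixed $U$, the product $R_UR_{U^c}^T$ has the law of $R_U(R'_{U^c})^T=\mathbb E[RR'^T\mid R_U,R'_{U^c}]$. Apply Jensen's inequality twice. □

## 3. Sparse Projection of Cluster Means

In this section, we control the projected lengths of all cluster means at once. The error decreases with the length of the mean, which is the source of the saving in dimension.

### 3.1. Framework Formulation

Let $\Omega$ be a finite indexed family of vectors of length at most one, with a positive probability distribution $\mu$. Fix $L\ge2$. Call a distribution $\nu$ on $\Omega$ *admissible* if $\sum_u\nu(u)^2/\mu(u)\le e^L$, and let $p_\nu$ be its mean. Suprema over $\nu$ range over admissible distributions. Throughout this section, $M\ge1$ is a free parameter and
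$$\Lambda=L\ln(eM)+\ln t. \tag{2}$$

**Theorem 4.** *Let $0<\eta\le1$ and $t\ge ML/\eta^2$. Assume one of the following:*

*(a) $a\ge ML/\eta$.*

*(b) All vectors in $\Omega$ have entries in $\{0,g^{-1/2}\}$, and $a\ge M\Lambda^2/(\eta g)$.*

*Then*
$$\left\|\sup_\nu\frac{|Q(p_\nu,p_\nu)|}{|p_\nu|^2+1/M}\right\|_L\lesssim\eta.$$

This is related to the convex hull distortion studied for dense matrices in [17]. Our proof replaces $p_\nu$ by an unbiased estimate from about $M$ samples, as in Maurey's empirical method [18]. In case (b), we arrange that the large coordinates of the estimate depend on only a few samples.

Let $m=2^J$ be the largest power of two not exceeding $M$. Write $\mathbb E_\nu$ for expectation over independent samples $u_1,u_1',\dots,u_m,u_m'$ from $\nu$, and $\mathbb E$ for expectation over $R,R'$. We need two lemmas. The first is a change of measure of the kind used in PAC-Bayesian bounds [19].

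**Lemma 5.** *Let $Z\ge0$ be a function of $R,R'$ and the first $r$ pairs of samples, and let $q\ge rL$. If $\|Z\|_{2q}\le1$ for every fixed value of the samples, then $\mathbb E\sup_\nu\mathbb E_\nu Z^q\le e^q$.*

*Proof.* The density of $\nu^{\otimes2r}$ with respect to $\mu^{\otimes2r}$ has $L_2$ norm at most $e^{rL}$. Hence $\sup_\nu\mathbb E_\nu Z^q\le e^{rL}(\mathbb E_\mu Z^{2q})^{1/2}$. Take expectations and use Jensen's inequality. □

The second lemma uses Haldane's inverse sampling estimator [20], curtailed as in [21].

**Lemma 6.** *In case (b), there are vectors $z_0,\dots,z_J$ with disjoint supports such that $z_j$ is a fixed function of $u_1,\dots,u_{2^j}$ and $|z_j|_\infty\le6\cdot2^{-j}g^{-1/2}$. For every $\nu$, their sum $z$ satisfies*
$$\mathbb E_\nu z=p_\nu,\qquad \mathbb E_\nu|z|^2\le2|p_\nu|^2+2/m.$$

*Proof.* Fix a coordinate $\alpha$. The variables $I_s=\sqrt g\,u_{s,\alpha}$ are independent Bernoulli variables with mean $\pi_\alpha=\sqrt g\,p_{\nu,\alpha}$. Let $T$ be the time of the third success, with $T=\infty$ if there are fewer than three. Set $z_\alpha=\zeta/\sqrt g$, where
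$$\zeta=\begin{cases}2/(T-1),&T\le m,\\ (I_1+\dots+I_m)/m,&T=\infty.\end{cases}$$
By exchangeability, $\zeta$ is the conditional mean of $I_1$ given $T$ in the first case, and given the number of successes in the second. So $\mathbb E_\nu\zeta=\pi_\alpha$. Since $\zeta\le2/m$ in the second case,
$$\mathbb E_\nu\zeta^2\le\sum_{s\ge3}\frac4{(s-1)^2}\binom{s-1}2\pi_\alpha^3(1-\pi_\alpha)^{s-3}+\frac{2\pi_\alpha}m\le2\pi_\alpha^2+\frac{2\pi_\alpha}m.$$
Every vector in $\Omega$ has at most $g$ nonzero entries, so $\sum_\alpha\pi_\alpha\le g$. Summing over $\alpha$ gives the bound on $\mathbb E_\nu|z|^2$.

Assign coordinate $\alpha$ to $z_j$ when $2^{j-1}<\min\{T,m\}\le2^j$. The first $2^j$ samples determine this event and the value of $\zeta$ on it. There $\zeta\le3/\min\{T,m\}\le6\cdot2^{-j}$. □

*Proof of Theorem 4.* **Case (a).** Let $z,z'$ be the means of the two sequences of samples. Then $Q(p_\nu,p_\nu)=\mathbb E_\nu Q(z,z')$ and $\mathbb E_\nu|z|^2\le|p_\nu|^2+2/M$. Put $Z=|Q(z,z')|/(\eta|z||z'|)$, with $0/0=0$. Cauchy–Schwarz and the independence of $z,z'$ give
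$$|Q(p_\nu,p_\nu)|\le\eta\,(\mathbb E_\nu Z^2)^{1/2}\,\mathbb E_\nu|z|^2.$$
By Lemma 2(1), $\|Z\|_{2mL}\lesssim1$ for fixed samples. Lemma 5 with $q=mL$ gives $\|\sup_\nu(\mathbb E_\nu Z^2)^{1/2}\|_L\lesssim1$, as required.

**Case (b).** Apply Lemma 6 to both sequences, obtaining $z=\sum z_j$ and $z'=\sum z_j'$. Define
$$V_j=\sum_{i\le j}z_iR,\qquad V_j'=\sum_{i\le j}z_i'R',\qquad V_{-1}=V_{-1}'=0,$$
$$h=(ag)^{-1/2},\qquad\eta_j=\sqrt{2^jL/t},\qquad s=|z|+M^{-1/2},\qquad s'=|z'|+M^{-1/2}.$$
The hypotheses, together with $J+1\le2\ln(eM)$ and $(J+1)^2\le3M$, imply
$$\sum_j\eta_j^2\le2\eta^2,\qquad \sqrt{J+1}\,t^{-1/4}\lesssim\sqrt\eta,\qquad \big((J+1)L+\ln t\big)h\le2\sqrt\eta\,\min\{s,s'\}. \tag{3}$$

*Step 1: estimates at one level.* Let $Z_j\ge0$ be the least number for which
$$|z_jR|\le Z_j\big(|z_j|+Lh\big), \tag{4}$$
$$|z_jR|_\infty\le Z_j\big((\eta_j+t^{-1/4})|z_j|+(L+2^{-j}\ln t)h\big), \tag{5}$$
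$$|\langle V,z_jR\rangle|\le Z_j\big(\eta_j|V||z_j|+Lh|V|_\infty\big)\quad\text{for }V\in\{V_{j-1},V_{j-1}',V_j'\}, \tag{6}$$
and for which the same five inequalities hold with primed and unprimed objects exchanged. Among the samples, $Z_j$ depends only on the first $2^j$ pairs.

Fix the samples and put $q_j=2^{j+1}L$. Lemma 6 gives $q_ja^{-1/2}|z_j|_\infty\lesssim Lh$. Each $V$ in (6) is independent of $z_jR$. For $V_{j-1}$, this holds because the supports are disjoint. Lemma 2(2)–(4), applied conditionally on $V$ in (6), therefore gives $\|Z_j\|_{2q_j}\le C_1$ for an absolute constant $C_1\ge1$.

Let $Z=\max\{1,Z_0,\dots,Z_J\}$. Since $q_j\ge2L$,
$$\Big(\frac Z{e^2C_1}\Big)^{2L}\le1+\sum_j\Big(\frac{Z_j}{e^2C_1}\Big)^{q_j}.$$
Applying Lemma 5 to each term yields
$$\mathbb E\sup_\nu\mathbb E_\nu Z^{2L}\le(e^2C_1)^{2L}\Big(1+\sum_je^{-q_j}\Big)\le2(e^2C_1)^{2L}. \tag{7}$$

*Step 2: summing the levels.* This step is deterministic. Sum (5), using Cauchy–Schwarz, $\sum_j|z_j|^2=|z|^2$, and (3). This gives
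$$\max_j|V_j|_\infty\lesssim Z\sqrt\eta\,s. \tag{8}$$
Let $Y=\max_j|V_j|$. Insert (4), (6), and (8) into
$$|V_j|^2=\sum_{i\le j}\big(|z_iR|^2+2\langle V_{i-1},z_iR\rangle\big).$$
By (3), we get
$$Y^2\lesssim Z^2\big(|z|^2+(J+1)L^2h^2\big)+Z\eta Y|z|+Z^2(J+1)Lh\sqrt\eta\,s\lesssim Z^2s^2+ZsY.$$
Hence $Y\lesssim Zs$. The same bounds hold for $V_j'$ with $s'$ in place of $s$. Now write
$$\langle zR,z'R'\rangle=\sum_j\langle V_j',z_jR\rangle+\sum_j\langle V_{j-1},z_j'R'\rangle.$$
By (6) and (3), the absolute value of the first sum is
$$\lesssim Z\big(\eta\,Zs'|z|+(J+1)Lh\,Z\sqrt\eta\,s'\big)\lesssim\eta Z^2ss'.$$
The second sum has the same bound, by the exchanged form of (6).

*Step 3: averaging.* The vectors $z,z'$ are independent with mean $p_\nu$, and $\mathbb E_\nu s^2\lesssim|p_\nu|^2+1/M$. Thus
$$|\langle p_\nu R,p_\nu R'\rangle|\lesssim\eta\,(\mathbb E_\nu Z^4)^{1/2}\big(|p_\nu|^2+1/M\big).$$
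As $L\ge2$, we have $(\mathbb E_\nu Z^4)^{L/2}\le\mathbb E_\nu Z^{2L}$. The theorem follows from (7) and Lemma 3, applied to the seminorm $F(G)=\sup_\nu|p_\nu Gp_\nu^T|/(|p_\nu|^2+1/M)$. □

### 3.2. Application to All Partitions

From now on, $0<\delta\le1/2$, $0<\varepsilon\le1$, and $L=\ln(4k/\delta)$.

**Corollary 7.** *Consider any weighted data and any $M\ge1$. Suppose $t\ge CML/\varepsilon^2$ and $a\ge CML/\varepsilon$. With probability at least $1-\delta$,*
$$|A_R(P)-A(P)|\le\varepsilon\big(A(P)+\tau/M\big)\ \text{ for all }P,\qquad|\tau_R-\tau|\le\varepsilon\tau.$$
*For ensemble data, the condition on $a$ may be replaced by $a\ge CM\Lambda^2/(\varepsilon g)$.*

*Proof.* Assume $\tau>0$. Let $\Omega$ consist of $\omega_0=0$ and the vectors $\omega_i=x_i/|x_i|$ for $x_i\ne0$. Put $\mu(0)=1/2$ and $\mu(i)=w_i|x_i|^2/(2\tau)$. For ensemble data $\omega_i=b_i/\sqrt g$, so case (b) of Theorem 4 is available.

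For a cluster $S$, define
$$\theta_S=\max\Big\{\frac\tau k,\ \sum_{i\in S}w_i|x_i|^2\Big\},\qquad\nu_S(i)=\frac{w_i|x_i|}{\sqrt{\theta_Sw(S)}}\quad(i\in S).$$
These masses sum to at most one by Cauchy–Schwarz. Give the remaining mass to $\omega_0$. Then $\nu_S$ is admissible, because
$$\sum_i\frac{\nu_S(i)^2}{\mu(i)}\le2+\frac{2\tau}{\theta_S}\le2+2k\le e^L.$$
Its mean is $p_S=\sum_{i\in S}w_ix_i/\sqrt{\theta_Sw(S)}$. Consequently,
$$A(P)=\sum_{S\in P}\theta_S|p_S|^2,\qquad A_R(P)-A(P)=\sum_{S\in P}\theta_SQ(p_S,p_S),\qquad\sum_{S\in P}\theta_S\le2\tau.$$
Take $\eta$ to be a small constant multiple of $\varepsilon$. Theorem 4 gives
$$\left\|\max_P\frac{|A_R(P)-A(P)|}{A(P)+\tau/M}\right\|_L\lesssim\eta. \tag{9}$$
Applied to the single vector $\omega_i$, it also gives $\|Q(\omega_i,\omega_i)\|_L\lesssim\eta$. Hence $\|\tau_R-\tau\|_L\lesssim\eta\tau$ by the triangle inequality. By Markov's inequality, each of these two variables exceeds $e$ times its $L_L$ norm in absolute value with probability at most $e^{-L}\le\delta/2$. □

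## 4. Spectral Ensemble Clustering with Random Projection

We now return to ensemble data, with $M$ and $D$ as in (1) and $\Lambda$ as in (2).

### 4.1. Algorithm Formulation

The procedure is Algorithm 2 of [3] with new parameters.

> **Algorithm 1.**
> **Input:** the matrix $B$, the cluster number $k$, and $\varepsilon,\delta$.
> **Output:** a partition $\widehat P$.
>
> 1. Compute the weights $w_i$ and $\tau=\sum_ig/w_i$.
> 2. Choose $a$ and $t=av$ according to (10) or (11), and draw $R$.
> 3. Compute the points $b_iR/w_i$.
> 4. Cluster these points by weighted $k$-means with weights $w_i$.

Step 1 takes $O(ng)$ time, since $w_i$ is a sum of $g$ cluster sizes. In Step 2, any nonnegative lower bound may replace $D$, for example $g(1-1/M)$. Steps 2 and 3 take $O(nga+nt)$ time.

### 4.2. Theoretical Analysis

**Definition 8** (see [3]). The solver in Step 4 is a *$\gamma$-approximation*, $\gamma\ge1$, if on every input its cost is at most $\gamma$ times the minimum with probability at least $1-\delta_\gamma$.

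**Theorem 9.** *Suppose that Step 4 uses a $\gamma$-approximation and that*
$$t\ge\frac{CL}{M\varepsilon^2},\qquad a\ge\frac C\varepsilon\min\Big\{L,\frac{\Lambda^2}D\Big\}, \tag{10}$$
*where the minimum is $L$ if $D=0$. With probability at least $1-\delta-\delta_\gamma$,*
$$\operatorname{cost}(\widehat P)\le(1+\varepsilon)\gamma\,\mathrm{OPT}.$$

If $\varepsilon>2/M$, every partition satisfies this conclusion, as the proof shows. Otherwise $L/\varepsilon\lesssim L/(M\varepsilon^2)$, so (10) can be met with $t=O(L/(M\varepsilon^2))$, and then $\Lambda=O(L\ln(e/\varepsilon))$. In particular, for $\tau\ge2k$, one nonzero entry per row suffices once $g\ge C\varepsilon^{-1}L^2\ln^2(e/\varepsilon)$.

For fine ensembles the cost is dominated by the constant $\tau-k$. The next theorem therefore measures the error directly in the normalized cut.

**Theorem 10.** *Suppose that*
$$t\ge\frac{CML}{\varepsilon^2},\qquad a\ge\frac{CM}\varepsilon\min\Big\{L,\frac{\Lambda^2}g\Big\}. \tag{11}$$
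*With probability at least $1-\delta$, every $P$ satisfies*
$$|k-A_R(P)-\operatorname{Ncut}(P)|\le\varepsilon k/2.$$
*On this event, every minimizer $\widehat P$ of $\operatorname{cost}_R$ has $\operatorname{Ncut}(\widehat P)\le\min_P\operatorname{Ncut}(P)+\varepsilon k$.*

With the least such $a$, the projection takes $O(ng+nt+nM\Lambda^2/\varepsilon)$ time. The input size $ng$ carries no factor depending on $n$, $k$, or $\varepsilon$.

For $M\le2$, the optimum can be much smaller than $\tau$, and Theorem 9 needs one more lemma. Its proof separates optimal centroids from residuals, as in [6].

**Lemma 11.** *If $t\ge CL/\varepsilon^2$ and $a\ge C\varepsilon^{-1}\min\{L,\Lambda^2/D\}$, then with probability at least $1-\delta$,*
$$|\operatorname{cost}_R(P)-\operatorname{cost}(P)|\le\varepsilon\operatorname{cost}(P)\quad\text{for all }P.$$

*Proof.* Let $\eta$ be a small constant multiple of $\varepsilon$. For large $C$, we have $t\ge L/\eta^2$ and $a\ge\eta^{-1}\min\{L,\Lambda^2/D\}$. Put $N(x)^2=|x|^2+D|x|_\infty^2$. We claim that
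$$\|Q(x,y)\|_{2L}\lesssim\eta N(x)N(y). \tag{12}$$
If $a\ge L/\eta$, this follows from Lemma 2(1). Otherwise $\Lambda a^{-1/2}\le\sqrt{\eta D}$, and Lemma 2(3)–(4) gives
$$\||xR|\|_{2L}\lesssim N(x),\qquad\||xR|_\infty\|_{2L}\lesssim\sqrt\eta\,N(x).$$
Now apply Lemma 2(2) to $\langle xR,yR'\rangle$ conditionally on $R$, and use Lemma 3. This proves (12).

Fix an optimal partition, let $c_i$ be the centroid assigned to $x_i$, and put $e_i=x_i-c_i$. The differences $f_{ij}=c_i-c_j$ form a set $\mathcal F$ of at most $k^2$ vectors.

Given $P$, let $\Gamma_{ij}=w_iw_j/w(S)$ when $i,j$ lie in the same cluster $S$, and let $\Gamma_{ij}=0$ otherwise. The matrix $\Gamma$ is symmetric with row sums $w_i$, and $\operatorname{cost}(P)=\frac12\sum_{i,j}\Gamma_{ij}|x_i-x_j|^2$. Therefore
$$\begin{aligned}\operatorname{cost}_R(P)-\operatorname{cost}(P)={}&\tfrac12\sum_{i,j}\Gamma_{ij}Q(f_{ij},f_{ij})+2\sum_{i,j}\Gamma_{ij}Q(f_{ij},e_i)\\&+\sum_iw_iQ(e_i,e_i)-\sum_{i,j}\Gamma_{ij}Q(e_i,e_j).\end{aligned} \tag{13}$$

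Put $\Phi=\sum\Gamma_{ij}N(f_{ij})^2$ and $\Psi=\sum w_iN(e_i)^2$. Jensen's inequality gives $\sum w_i|c_i|_\infty^2\le\sum w_i|x_i|_\infty^2=\tau/g$. Using $D\tau/g=\mathrm{OPT}$ and $f_{ij}=(x_i-x_j)-e_i+e_j$, we obtain
$$\Psi\le5\,\mathrm{OPT},\qquad\Phi\le6\operatorname{cost}(P)+10\,\mathrm{OPT}. \tag{14}$$

If $\Psi=0$, only the first sum in (13) remains. Otherwise set $\mu_i=w_iN(e_i)^2/\Psi$, and omit terms containing a zero residual. Let $\rho(x,y)=|Q(x,y)|/(N(x)N(y))$, with $0/0=0$, and define
$$W_1=\max_{f\in\mathcal F}\rho(f,f),\qquad W_2=\Big(\sum_i\mu_i\max_{f\in\mathcal F}\rho(f,e_i)^2\Big)^{1/2},$$
$$W_3=\sum_i\mu_i\rho(e_i,e_i),\qquad W_4=\Big(\sum_{i,j}\mu_i\mu_j\rho(e_i,e_j)^{2L}\Big)^{1/(2L)}.$$
These variables do not depend on $P$. By (12) and $k^{1/L}\le e$, each has $L_{2L}$ norm $\lesssim\eta$.

The first three terms of (13) are at most $W_1\Phi/2$, $2W_2\sqrt{\Phi\Psi}$, and $W_3\Psi$ in absolute value. For the last term, put $\lambda_{ij}=\Gamma_{ij}N(e_i)N(e_j)/\Psi$. Then
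$$\sum\lambda_{ij}\le1,\qquad\sum\frac{\lambda_{ij}^2}{\mu_i\mu_j}\le\sum\frac{\Gamma_{ij}^2}{w_iw_j}=k.$$
Hölder's inequality and Cauchy–Schwarz give
$$\sum\lambda_{ij}\rho(e_i,e_j)\le\Big(\sum\lambda_{ij}\rho(e_i,e_j)^L\Big)^{1/L}\le k^{1/(2L)}W_4.$$
So the last term is at most $eW_4\Psi$ in absolute value. By (14), the absolute value of (13) is $\lesssim(W_1+\dots+W_4)\operatorname{cost}(P)$ for every $P$. Markov's inequality completes the proof. □

*Proof of Theorem 9.* Work on the event that the solver succeeds. If $M\le2$, apply Lemma 11 with $\varepsilon/3$ and use $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

Let $M>2$. By Lemma 1, $\mathrm{OPT}\ge\tau/2$, and every partition costs at most $\mathrm{OPT}+k\le(1+2/M)\mathrm{OPT}$. We may therefore assume $(1+\varepsilon)\gamma<1+2/M$. In particular, $\varepsilon<2/M$ and $\gamma-1<2/M$.

Set $\varepsilon'=\varepsilon M/12<1$. Since $D\le g$, condition (10) implies the hypotheses of Corollary 7 with accuracy $\varepsilon'$. Put $\Delta=\tau_R-\tau$. As $A(P)\le k=\tau/M$, with probability at least $1-\delta$ we have
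$$|\Delta|\le\varepsilon'\tau,\qquad|\operatorname{cost}_R(P)-\operatorname{cost}(P)-\Delta|\le2\varepsilon'k\quad\text{for all }P.$$
Comparing $\widehat P$ with an optimal partition gives
$$\operatorname{cost}(\widehat P)\le\gamma\,\mathrm{OPT}+(\gamma-1)|\Delta|+2(\gamma+1)\varepsilon'k\le\gamma(\mathrm{OPT}+6\varepsilon'k).$$
Finally, $6\varepsilon'k=\varepsilon\tau/2\le\varepsilon\,\mathrm{OPT}$. □

*Proof of Theorem 10.* Apply Corollary 7 with $\varepsilon/4$, and use Lemma 1 and $A(P)+\tau/M\le2k$. The second assertion follows because minimizing $\operatorname{cost}_R$ is the same as minimizing $k-A_R$. □

## 5. Lower Bounds

In this section, we construct ensembles on which the parameters cannot be substantially reduced.

### 5.1. Target Dimension

The next theorem covers Gaussian matrices, sign matrices, and the matrix of Section 2.3 at every sparsity.

**Theorem 12.** *Let $k\ge(2e)^6$ and $r\ge2$ be integers, let $0<\varepsilon\le1/100$, and let*
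$$t\le10^{-5}\,r\varepsilon^{-2}\ln k.$$
*Draw the rows of $R$ independently from any fixed distribution on $\mathbb R^t$ with mean zero and covariance $I/t$. There is an ensemble with $r/2\le M\le r$ and $\min_P\operatorname{Ncut}(P)=0$ such that, with probability at least $2/3$, every minimizer $\widehat P$ of $\operatorname{cost}_R$ satisfies*
$$\operatorname{Ncut}(\widehat P)>\varepsilon k,\qquad\operatorname{cost}(\widehat P)>(1+\varepsilon/r)\,\mathrm{OPT}.$$

For constant $\delta$, this matches the dimension in (11). Taking $\varepsilon=r\varepsilon_0$ shows that the factor $1+\varepsilon_0$ requires $\Omega(M^{-1}\varepsilon_0^{-2}\log k)$ dimensions whenever $\varepsilon_0\le1/(100r)$. This matches (10).

The proof passes to a Gaussian mixture and uses Fano's method. The corresponding recovery threshold for Gaussian mixtures is known [22], and we prove the form needed here.

*Proof. The ensemble.* Put $n=kr$ and choose a rational $\rho\in[80\varepsilon,100\varepsilon]$. Let $\xi:[n]\to[k]$ divide the points into $k$ groups of size $r$. Take $g_1$ copies of this partition and $g_0$ copies of the partition into singletons, where $rg_1=\rho g_0$.

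Let $\Pi$ be the orthogonal projection onto the span of the group indicators. Then
$$K=g_0(I+\rho\Pi),\qquad w_i=g_0(1+\rho),\qquad\frac\tau k=\frac{r+\rho}{1+\rho}.$$
Thus $M=\tau/k\in[r/2,r]$. With $G$ ranging over the groups,
$$\operatorname{Ncut}(P)=\frac\rho{1+\rho}\sum_{S\in P}(1-\phi_S),\qquad\phi_S=\sum_G\frac{|S\cap G|^2}{r|S|}\le\max_G\frac{|S\cap G|}r.$$
The partition into groups has normalized cut zero, so $\mathrm{OPT}=\tau-k\le rk$. The assertion about cost therefore follows from the one about normalized cut. Call $P$ *good for $\xi$* if $\operatorname{Ncut}(P)\le\varepsilon k$.

*A fixed partition is rarely good.* Choose $\xi$ uniformly among the balanced labelings. If $P$ is good, then $\sum_S(1-\phi_S)\le k/40$, so at least $3k/4$ clusters have $\phi_S\ge0.9$. Each of them contains at least $\lceil0.9r\rceil\ge2$ points from one group. Hence there is a set $U$ of $u\ge2n/3$ points such that every nonempty $U\cap S$ has at least two points and has constant label.

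Any prescribed labels on $u$ points have probability at most
$$\frac{r^u}{n(n-1)\cdots(n-u+1)}\le(e/k)^u.$$
There are at most $2^n$ sets $U$, each with at most $k^{u/2}$ relevant labelings. Consequently, for every fixed $P$,
$$\Pr_\xi\{P\text{ is good}\}\le(2e)^nk^{-n/3}\le k^{-n/6}. \tag{15}$$

*The Gaussian model.* Given $\xi$, let $Y$ have $t$ independent columns with law $\mathcal N(0,I+\rho\Pi)$. The mutual information is at most the mean relative entropy to a standard Gaussian matrix, so
$$I(\xi;Y)\le\frac{tk}2\big(\rho-\ln(1+\rho)\big)\le\frac{tk\rho^2}4\le\frac{n\ln k}{40}.$$
The optimal $k$-means partition $P(Y)$ of the rows is almost surely unique, since the costs of two distinct partitions differ by a nonzero polynomial in $Y$.

Let $p$ be the probability that $P(Y)$ is good for $\xi$. Apply the data processing inequality to this event, comparing the joint law of $(\xi,Y)$ with the product of its marginals. By (15),
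$$p\cdot\frac{n\ln k}6-\ln2\le I(\xi;Y).$$
Thus $p\le1/4$. Fix a labeling $\xi$ whose conditional success probability is at most $1/4$.

*Return to $R$.* Replicate the whole ensemble $\ell$ times. This changes neither $\tau$ nor any normalized cut, and $BR$ becomes a sum of $\ell$ i.i.d. centered matrices. By the central limit theorem, $\sqrt{t/(\ell g_0)}\,BR$ converges in distribution to $Y$ as $\ell\to\infty$.

The weights are equal, so the minimizers of $\operatorname{cost}_R$ are the optimal $k$-means partitions of this matrix. The set of matrices with no good optimal partition is open and has Gaussian probability at least $3/4$. By the portmanteau theorem, its probability is at least $2/3$ for large $\ell$. □

### 5.2. Sparsity

By (9), the uniform error bound of Theorem 10 also holds in expectation. The next result shows that expected error $\varepsilon k$ requires $a\ge M/(4\varepsilon g)$, which is within a factor $O(\Lambda^2)$ of (11).

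**Proposition 13.** *Let $R$ be as in Section 2.3, let $k\ge4v$, and let $M\ge4$ be an integer. For $g$ copies of the singleton partition of $n=kM$ points,*
$$\mathbb E\max_P|A_R(P)-A(P)|\ge\frac{kM}{4ag}.$$

*Proof.* Here $w_i=g$, $\tau=kM$, and $A(P)=k$ for all $P$. Each point owns $g$ rows of $R$. Define its *type* as the position and sign of the entry in the first block of its first row.

There are at most $2v\le k/2$ types. So we can form $k$ clusters of size $M$, using only the types, such that at least $k/2$ clusters consist of a single type. Call this partition $P$.

Given the types, all other signed entries remain independent and centered. The conditional mean of $|\sum_{i\in S}b_iR|^2$ is therefore at least $M(ga-1)/a$ for every cluster. For a cluster of a single type it equals $M(ga-1)/a+M^2/a$. Dividing by $w(S)=gM$ and summing gives
$$\mathbb EA_R(P)\ge k-\frac k{ag}+\frac{kM}{2ag}\ge k+\frac{kM}{4ag}.\qquad\square$$

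## 6. Conclusion

For large $k$ and constant failure probability, we determined the dimension that projections with i.i.d. isotropic rows need for spectral ensemble clustering. It is $\Theta(M^{-1}\varepsilon^{-2}\log k)$ for relative error $\varepsilon\ll1/M$ in the weighted $k$-means cost, and $\Theta(M\varepsilon^{-2}\log k)$ for additive error $\varepsilon k$ in the normalized cut. The Kane–Nelson matrix attains both bounds, with one nonzero entry per row when $D$, respectively $g$, is large enough. We have not optimized the constants or run experiments. It remains open whether the logarithmic gap in sparsity can be closed, and whether data-dependent maps can use fewer dimensions.
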